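# Calibrating positive-definite separable priors: exact marginals and the loss of independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating a prior with independent entries to the positive-definite matrices changes its marginals. We ask whether one can choose the untruncated distribution so that the truncated one has exactly the intended marginals, and what prior results. For $k\times k$ matrices with unit diagonal and a wide class of symmetric targets, we show that this calibration is possible in every dimension and has a unique solution. We then find its limit as $k$ grows. For Gaussian targets with standard deviation $s/\sqrt k$, the entries are asymptotically independent if and only if $s\le 1$. Beyond this threshold a common random factor appears, and for a fixed target the entries become equal in absolute value. For a fixed slab with inclusion probability $\eta\gg(\log k)^4/k$, the graph of non-zero entries becomes a union of about $1/\eta$ disjoint cliques of equal size.

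***Keywords:*** correlation matrix, separable prior, maximum entropy, spike-and-slab

Let $\Theta=(\theta_{ij})$ be a symmetric $k\times k$ matrix with unit diagonal, such as a correlation matrix or a standardised precision matrix. A convenient prior draws the entries above the diagonal independently and then conditions on positive-definiteness:

$$p^+(d\Theta)=\frac{\mathbb I(\Theta\succ0)}{c}\prod_{i<j}\pi_{ij}(d\theta_{ij}).\tag{1}$$

Here the $\pi_{ij}$ are probability distributions and $c>0$ is the normalising constant. Carter and Rossell (2026) call such priors *PD-separable*. They stress that the marginals $\pi^+_{ij}$ of (1) can be far from the $\pi_{ij}$ that the user specified. Their remedy is to shrink the off-diagonal entries until the truncation has little effect. For a unit diagonal, a parameterisation they suggest, and standard deviation $s/\sqrt k$, they show that $c\to1$ if $s<1/2$ and $c\to0$ if $s>1/2$.

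This remedy is not available to a user who believes that the entries are larger. Such a user could instead keep the intended marginal $\nu$ and solve the equations $\pi_{ij}^+=\nu$ for the $\pi_{ij}$. Wang (2015, Section 3.1) takes a step in this direction, tuning one parameter by simulation to obtain a desired edge inclusion probability. We ask whether the whole marginal can be matched, and whether the calibrated prior still resembles one with independent entries.

We first show that the equations determine exactly one prior. Our main results then identify its high-dimensional limit. Calibration doubles the range of $s$ in which one has Gaussian marginals and asymptotically independent entries, from $s<1/2$ to $s\le1$, and no PD-separable prior can go further. For targets that do not shrink with $k$, the dependence becomes complete: a single random number determines the size of almost every entry. In the sparse case this happens separately within the blocks of a random partition. The sparse result rests on two extremal inequalities, valid for every $k$, for the volume of the correlation matrices with a given zero pattern.

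We know of no earlier treatment of this problem, but several results are close. Barnard, McCulloch and Meng (2000) construct a prior with uniform marginals that is not of the form (1). Hansen (2026) describes the uniform distribution on correlation matrices in high dimension, together with the LKJ family of Lewandowski, Kurowicka and Joe (2009). In that family the entries have variance below $1/(k-1)$, so it stops at our threshold. Nadal, Majumdar and Vergassola (2011) use Coulomb gas calculations to study fixed-trace Wishart matrices with a prescribed sum of squared eigenvalues. They find transitions at the values corresponding to $s=1/2$ and $s=1$, with one eigenvalue detaching at the second. Their constraint is rotation invariant. Ours fixes the law of every entry, so it does not reduce to a problem about eigenvalues.

Section 1 constructs the calibrated prior, Section 2 treats dense targets and Section 3 treats sparse ones. Section 4 discusses the consequences and limitations. The proofs are collected in Appendices A–C.

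**Notation.** Put $n=k(k-1)/2$. We identify $\Theta$ with $(\theta_{ij})_{i<j}\in\mathbb R^n$. The positive-definite matrices then form an open convex set $\mathcal E_k\subseteq(-1,1)^n$, with volume $V_k$. The graph of $\Theta$ is $Z_{ij}=\mathbb I(\theta_{ij}\ne0)$. A graph $z$ has $|z|$ edges and degrees $d_i$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\phi_v$ for the $N(0,v)$ density, and $\Rightarrow$ for convergence in distribution. Limits are taken as $k\to\infty$.

## 1 Characterising the calibrated prior

A *target* is a distribution

$$\nu=(1-\eta)\delta_0+\eta\,g(x)\,dx,\qquad 0<\eta\le1,$$

whose support contains $0$, where $g$ is a bounded even probability density on $(-1,1)$. Let $\mathcal M_k(\nu)$ be the set of distributions on $\mathcal E_k$ under which every $\theta_{ij}$ has law $\nu$.

Let $h(Q)$ be the entropy of $Q$ with respect to $(\delta_0+\text{Lebesgue})^{\otimes n}$. This is the Shannon entropy of $Z$ plus the conditional differential entropy of the non-zero entries. Put $H_k(\nu)=\sup\{h(Q):Q\in\mathcal M_k(\nu)\}$.

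**Theorem 1.** *For every target $\nu$ and every $k\ge2$, the set $\mathcal M_k(\nu)$ contains exactly one PD-separable distribution, denoted $p_\nu^+$. It is obtained from (1) with all $\pi_{ij}$ equal to one symmetric probability distribution that has the same null sets as $\nu$. It is also the unique maximiser of $h$ on $\mathcal M_k(\nu)$.*

In particular, a spike-and-slab target is calibrated by a proper spike-and-slab distribution. The prior $p^+_\nu$ is invariant under relabelling the variables and changing their signs.

The proof starts from the theory of $I$-projections (Csiszár, 1975), which gives a log-density that is a limit of sums of functions of single entries. For general supports such a limit need not be a sum of measurable functions (Rüschendorf and Thomsen, 1993). The shape of $\mathcal E_k$ rules out this problem, and also makes the factors integrable.

## 2 Controlling the dependence

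We begin with Gaussian targets. In this section $\zeta$ and the $\xi_{ij}$ are standard Gaussian, the $\omega_i$ are uniform on $\{-1,1\}$, and all these variables are independent.

**Theorem 2.** *Let $\nu$ be $N(0,\sigma^2)$ conditioned on $(-1,1)$, let $\Theta\sim p_\nu^+$, and fix $m\ge2$.*

*i) If $\sigma=s/\sqrt k$ with $0<s\le1$, then $(\theta_{ij}/\sigma)_{i<j\le m}\Rightarrow(\xi_{ij})_{i<j\le m}$.*

*ii) If $\sigma\to0$ and $\sigma\sqrt k\to s\in(1,\infty]$, then*

$$\left(\frac{\theta_{ij}}{\sigma}\right)_{i<j\le m}\Rightarrow\left(\sqrt{1-s^{-2}}\;|\zeta|\,\omega_i\omega_j+s^{-1}\xi_{ij}\right)_{i<j\le m}.$$

In the limit in (ii), the squares of any two distinct entries have correlation $(1-s^{-2})^2$. This holds even if the two entries share no index. By the uniqueness in Theorem 1, no other choice of the $\pi_{ij}$ can give these marginals and avoid this dependence.

For a fixed target, only the common factor remains.

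**Theorem 3.** *Let $\nu$ be a fixed target with $\eta=1$ and $g$ of bounded variation. Let $\Theta\sim p_\nu^+$, and let $X\sim\nu$ be independent of the signs $\omega_i$. Then for every $m\ge2$,*

$$(\theta_{ij})_{i<j\le m}\Rightarrow(|X|\,\omega_i\omega_j)_{i<j\le m}.$$

**Example 1.** Let $\nu$ be uniform on $(-1,1)$. The calibrated prior treats each correlation as completely unknown, yet it asserts that $|\theta_{12}|-|\theta_{34}|\to0$ in probability. Positive-definiteness and the marginals alone do not force this. The prior of Barnard et al. (2000), a standardised inverse Wishart matrix, has the same marginals, and its leading $m\times m$ block has a density that does not depend on $k$. The collapse is caused by the product form in (1).

The idea behind both theorems is as follows. Entries larger than those of a uniform point of $\mathcal E_k$ must come from a low-rank component $\langle u_i,u_j\rangle$. This component uses up part of the diagonal, which shrinks the room left for entry $(i,j)$ by the factor

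$$\sqrt{(1-|u_i|^2)(1-|u_j|^2)}\le1-|\langle u_i,u_j\rangle|.$$

The marginal fixes the distribution of the right-hand side, and equality holds only if $u_i=\pm u_j$. Maximising entropy therefore aligns all the vectors.

## 3 Sparse matrices

### 3.1 Controlling the volume of a sparsity pattern

Let $V(z)$ be the $|z|$-dimensional volume of the set of matrices in $\mathcal E_k$ with graph $z$. For the empty graph, $V(z)=1$.

**Proposition 1.** *For every $k$:*

*i) For each $\mu\in\mathbb R$, the maximum of $\log V(z)+\mu|z|$ over graphs on $k$ vertices is attained by a disjoint union of cliques.*

*ii) Every graph satisfies $V(z)\le\prod_{i=1}^kV_{d_i+1}^{1/(d_i+1)}$, with equality for disjoint unions of cliques.*

Part (i) adapts the symmetrisation of Zykov (1949). Part (ii) is an analogue of Brégman's inequality for permanents. It combines the Cholesky parameterisation of Atay-Kayis and Massam (2005) with the random ordering used by Radhakrishnan (1997).

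The proposition also applies to uncalibrated priors. For a uniform slab on $(-1,1)$, the probability of positive-definiteness given $Z=z$, called $c_z$ by Carter and Rossell, equals $2^{-|z|}V(z)$. So for any common inclusion probability, the truncated prior on graphs has a mode that is a disjoint union of cliques.

### 3.2 The calibrated prior in the sparse setting

A *signed block equicorrelation matrix* $\Theta^*$ is specified by a partition of $\{1,\dots,k\}$, a number $\rho_C\in[0,1)$ for each block $C$, and signs $\omega_i$. It has $\theta^*_{ij}=\rho_C\,\omega_i\omega_j$ for distinct $i,j\in C$, and zeros between blocks. We write $Z^*$ for the graph joining all pairs in a common block.

Let $q_0=\lfloor1/\eta\rfloor$, and let $q$ be the random variable with values in $\{q_0,q_0+1\}$ that satisfies $\mathbb E[1/q]=\eta$.

**Theorem 4.** *Let $\nu$ be a target whose slab $g$ is fixed and of bounded variation. Suppose that either $\eta\in(0,1]$ is fixed, or $\eta\to0$ and $k\eta/(\log k)^4\to\infty$. Let $\Theta\sim p^+_\nu$. There is a signed block equicorrelation matrix $\Theta^*$, determined by $\Theta$, with the following properties.*

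*i) It approximates both the graph and the entries:*

$$\mathbb E\sum_{i<j}\left(|Z_{ij}-Z^*_{ij}|+|\theta_{ij}-\theta^*_{ij}|\right)=o(n\eta).$$

*ii) If $\eta\to0$, the block containing a uniformly chosen vertex has size $(1+o_P(1))k\eta$.*

*iii) If $\eta$ is fixed, the block sizes, ranked and divided by $k$, converge in distribution to $(1/q,\dots,1/q,0,0,\dots)$, with $q$ non-zero terms.*

The expected number of edges is $n\eta$, so the error in (i) is a vanishing fraction of the edges.

**Example 2.** Before truncation, $\eta=1/2$ gives the uniform distribution on graphs. The calibrated prior with $\eta=1/2$ instead concentrates near two disjoint cliques of size $k/2$. With $\eta=3/4$, the graph is asymptotically either almost complete or close to two such cliques, each with probability $1/2$. Its edge density is then close to $3/4$ with probability tending to zero.

## 4 Discussion

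The marginals of a PD-separable prior can be set exactly, but this does not in general make the prior interpretable. For Gaussian targets, calibration preserves asymptotic independence up to $\sigma=1/\sqrt k$. Above that value, the distortion removed from the marginals reappears as a common factor. The scale $\sigma=O(k^{-1/2})$ recommended by Carter and Rossell is therefore necessary if a PD-separable prior is to have both Gaussian marginals and nearly independent entries.

Our results are limited to a unit diagonal and symmetric targets. We give neither a closed form for the calibrating distribution nor rates of convergence. Theorem 4 does not cover bounded expected degree, and we do not claim that its power of $\log k$ is optimal. It also concerns matching the entire marginal. Matching only the inclusion probability leaves the non-zero entries free to shrink, and is a different problem.

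## References

- Atay-Kayis, A. and Massam, H. (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika* 92, 317–335.
- Barnard, J., McCulloch, R. and Meng, X.-L. (2000). Modeling covariance matrices in terms of standard deviations and correlations, with application to shrinkage. *Statist. Sinica* 10, 1281–1311.
- Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 1028–1052.
- Carter, J. S. and Rossell, D. (2026). Positive-definiteness in separable priors: effects on prior interpretability and inference. arXiv:2605.22640.
- Charikar, M., Guruswami, V. and Wirth, A. (2005). Clustering with qualitative information. *J. Comput. System Sci.* 71, 360–383.
- Csiszár, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 146–158.
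- Hansen, P. R. (2026). Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162.
- Lewandowski, D., Kurowicka, D. and Joe, H. (2009). Generating random correlation matrices based on vines and extended onion method. *J. Multivariate Anal.* 100, 1989–2001.
- Nadal, C., Majumdar, S. N. and Vergassola, M. (2011). Statistical distribution of quantum entanglement in random bipartite pure states. *J. Stat. Phys.* 142, 403–438.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34, 335–343.
- Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77, 161–164.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 373–387.
- Rüschendorf, L. and Thomsen, W. (1993). Note on the Schrödinger equation and $I$-projections. *Statist. Probab. Lett.* 17, 369–375.
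- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.
- Wang, H. (2015). Scaling it up: stochastic search structure learning in graphical models. *Bayesian Anal.* 10, 351–377.
- Zykov, A. A. (1949). On some properties of linear complexes. *Mat. Sbornik* 24, 163–188.

## A Section 1 proofs

We use throughout that entropy is concave, so conditioning on auxiliary variables gives a lower bound for it.

### A.1 Matching a marginal exactly

For $l\ge0$ put $a_l=1-(1-1/k)^l$ and $I_l=[a_l,a_{l+1})$. These intervals partition $[0,1)$, and $|I_l|=(1-a_l)/k$. A matrix with all off-diagonal entries in $I_l$ equals $a_l\mathbf 1\mathbf 1^\top+(1-a_l)I+E$, where $\|E\|\le(k-1)|I_l|<1-a_l$. Hence

$$I_l^n\subset\mathcal E_k.\tag{2}$$

For an even density $g\le K$ on $(-1,1)$, put $\Lambda(g)=\int g(x)\log(1-|x|)\,dx$. Moving the mass as close to $\pm1$ as the bound $K$ allows gives $|\Lambda(g)|\le1+\log(2K)$.

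**Lemma 1.** *Let $g\le K$ be an even probability density on $(-1,1)$.*

*i) $H_k(g)\ge-n\log(4eK^2k)$.*

*ii) Let $Q_0$ be a distribution on $\mathcal E_k$ whose entries have a common even density $g_0$. If $(1-\varepsilon)g_0\le g$ for some $\varepsilon\in(0,1)$, then*

$$H_k(g)\ge h(Q_0)-\varepsilon n\log(8eK^2k/\varepsilon^2).$$

*Proof.* (i) Choose $l$ with probability $w_l=2\int_{I_l}g$. Draw the $y_{ij}$ independently from $g$ conditioned on $I_l$, and put $\theta_{ij}=\omega_i\omega_jy_{ij}$ with independent uniform signs. By (2), the resulting law is in $\mathcal M_k(g)$.

Given $l$ and the signs, its density is at most $(2K/w_l)^n$. Its entropy is therefore at least $n\sum_lw_l\log(w_l/2K)$. By Gibbs' inequality, and since $|I_l|\ge(1-x)/k$ for $x\in I_l$,

$$\sum_lw_l\log w_l\ge\sum_lw_l\log|I_l|\ge\Lambda(g)-\log k.$$

This proves (i).

(ii) The function $g_1=(g-(1-\varepsilon)g_0)/\varepsilon$ is an even density bounded by $K/\varepsilon$. Let $Q_1$ be the law built from $g_1$ in (i). Then $(1-\varepsilon)Q_0+\varepsilon Q_1\in\mathcal M_k(g)$. The claim follows from concavity and $h(Q_0)\le n\log2$. ∎

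### A.2 Proof of Theorem 1

Let $c_0=\nu^{\otimes n}(\mathcal E_k)$, which is positive because $0$ is in the support of $\nu$. Let $R$ be $\nu^{\otimes n}$ conditioned on $\mathcal E_k$. For $Q\in\mathcal M_k(\nu)$,

$$KL(Q\|R)=n\,h(\nu)+\log c_0-h(Q),$$

where the one-dimensional entropy $h(\nu)$ is finite. Maximising $h$ is thus the same as minimising $KL(\cdot\|R)$.

*Existence of the minimiser.* The common marginal $\nu_R$ of $R$ is symmetric and satisfies $c_0\nu_R\le\nu$. Hence $\nu=\frac{c_0}2\nu_R+(1-\frac{c_0}2)\nu_1$ for a target $\nu_1$ with $\nu/2\le\nu_1\le2\nu$. Mixing the point mass at the identity matrix with a law from Lemma 1(i) gives some $R_1\in\mathcal M_k(\nu_1)$ of finite entropy. Then $\frac{c_0}2R+(1-\frac{c_0}2)R_1$ lies in $\mathcal M_k(\nu)$, has finite divergence from $R$, and dominates $R$.

We apply Csiszár (1975, Theorems 2.1 and 3.1), with the indicators of events involving one entry as constraint functions. These theorems give three facts:

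- There is a unique minimiser $Q$.
- The set where $dQ/dR=0$ is null for every member of $\mathcal M_k(\nu)$ with finite divergence from $R$.
- The function $\ell=\log(dQ/dR)$ lies in the $L^1(Q)$-closure of the span of the constraint functions.

So $Q$ and $R$ are equivalent. After passing to a subsequence, there are sums $S_r=\sum_ef_{r,e}(\theta_e)$, over pairs $e=(i,j)$, that converge to $\ell$ $R$-almost surely.

*Product form.* Fix $e$, and write points as $(x,w)$ with $x=\theta_e$. By Fubini's theorem, there is a set $X_e\subseteq(-1,1)$ of full $\nu$-measure such that, for each $x\in X_e$, $S_r(x,w)$ converges for almost every $w$ with $(x,w)\in\mathcal E_k$.

Take $x,y\in X_e$. Both $(x,0)$ and $(y,0)$ lie in the open set $\mathcal E_k$, and every neighbourhood of $w=0$ has positive measure. So there is a $w$ at which both sequences converge, and therefore

$$f_{r,e}(x)-f_{r,e}(y)=S_r(x,w)-S_r(y,w)$$

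converges. Fix $y_e\in X_e$ and let $f_e(x)=\lim_r\{f_{r,e}(x)-f_{r,e}(y_e)\}$. Then $\ell-\sum_ef_e(\theta_e)=\lim_r\sum_ef_{r,e}(y_e)$ is constant.

By uniqueness, $\ell$ is invariant under permutations and sign changes of the variables. Averaging over this finite group gives $\ell=\sum_ef(\theta_e)$ for a single even function $f$.

*Integrability.* By (2),

$$\Big(\int_{I_l}e^f\,d\nu\Big)^n=c_0\,Q(I_l^n)\le\nu(I_l).$$

Since $g$ is bounded, $\nu(I_l)$ is at most a constant times $(1-1/k)^l$. Summing the $n$th roots shows that $\int e^fd\nu<\infty$. Thus $Q$ has the form (1) with $\pi_{ij}\propto e^f\nu$.

*Uniqueness.* Let $P\in\mathcal M_k(\nu)$ have the form (1). Let $c_e(x)\le1$ be the untruncated probability of $\Theta\succ0$ given $\theta_e=x$. Then $\nu=(c_e/c)\pi_e$, as in Carter and Rossell (2026, Proposition 2).

Put $f_e=\log(c/c_e)$, which is finite $\nu$-almost everywhere. Then $\log(dP/dR)=\sum_ef_e(\theta_e)+\log(c_0/c)$. Moreover $f_e\ge\log c$ and $\int e^{f_e}d\nu\le1$, so $f_e\in L^1(\nu)$. Hence $\log(dP/dR)$ has the same finite mean under $P$ and $Q$, and

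$$KL(Q\|R)=KL(Q\|P)+KL(P\|R).$$

As $Q$ is the minimiser, $P=Q$. ∎

## B Section 2 proofs

### B.1 Auxiliary results

For real $N\ge k+1$, let $\mathrm{LKJ}_N$ be the law of the correlation matrix of a Wishart$(N,I_k)$ matrix. Its density is proportional to $(\det\Theta)^{(N-k-1)/2}$, so $\mathrm{LKJ}_{k+1}$ is uniform on $\mathcal E_k$ (see Hansen, 2026, Proposition 4). For $N>3$, each entry has density

$$\gamma_N(x)=\frac{\Gamma(N/2)}{\Gamma(1/2)\Gamma((N-1)/2)}(1-x^2)^{(N-3)/2}\le\sqrt{\frac{N-1}{N-3}}\;\phi_{1/(N-3)}(x).\tag{3}$$

The inequality uses $\Gamma(y+1/2)\le\sqrt y\,\Gamma(y)$. For integer $N$, $\gamma_N$ is also the density of one coordinate of a uniform unit vector in $\mathbb R^N$.

By Bartlett's decomposition, $\det\Theta$ is a product of independent $\mathrm{Beta}(\frac{N-j+1}2,\frac{j-1}2)$ variables, $2\le j\le k$. For $a\ge1$, the logarithm of a $\mathrm{Beta}(a,b)$ variable has variance at most $\sum_{i\ge0}(a+i)^{-2}\le2/a$. Hence $\operatorname{Var}(\log\det\Theta)\le4\log k$. The laws $\mathrm{LKJ}_N$ form an exponential family with natural parameter $t=(N-k-1)/2$, so

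$$\log V_k-h(\mathrm{LKJ}_N)=\int_0^tu\operatorname{Var}_u(\log\det\Theta)\,du\le\tfrac12(N-k-1)^2\log k.\tag{4}$$

We also use the following facts (Talagrand, 1996; Bobkov and Ledoux, 2000). Let $P$ have density $e^{-U}$ on a convex subset of a Euclidean space, where $U(x)-\lambda|x|^2/2$ is convex and $\lambda>0$.

- **(T)** Every law $Q$ can be coupled to $P$ with mean squared distance at most $2KL(Q\|P)/\lambda$.
- **(C)** Every 1-Lipschitz $f$ satisfies $\operatorname{Var}_Pf\le1/\lambda$ and $P(|f-\mathbb Ef|>t)\le2e^{-\lambda t^2/2}$.

We apply (T) in the following form. Let $B$ be a standard Gaussian matrix, let $\Phi(B)$ have law $P$, and let $KL(Q\|P)<\infty$. Reweighting the law of $B$ by $(dQ/dP)\circ\Phi$ gives a matrix $G$, which we call the *lift* of $Q$. It can be coupled to $B$ so that

$$\Phi(G)\sim Q,\qquad\mathbb E\|G-B\|_F^2\le2KL(Q\|P).\tag{5}$$

Any statistic of $B$ that is independent of $\Phi(B)$ keeps its law under the reweighting.

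**Lemma 2.** *Let $g$ be an even density on $(-1,1)$ whose extension by zero has total variation at most $K\le k^{1/4}$. For $k$ larger than an absolute constant,*

$$H_k(g)\ge\log V_k+n\Lambda(g)-O(nKk^{-1/3}\log k),$$

*with an absolute implied constant.*

*Proof.* Note that $g\le K$ and $K\ge1$. Put $\delta=k^{-1/3}$ and $\underline g(x)=\inf_{|y-x|\le\delta}g(y)$. The difference $g(x)-\underline g(x)$ is at most the variation of $g$ on $[x-\delta,x+\delta]$, so $w=\int\underline g\ge1-2K\delta$.

Draw $\rho$ from the density $2\underline g/w$ on $(0,1)$. Independently, draw $C$ uniformly from $\{C\in\mathcal E_k:\max_{i<j}|C_{ij}|\le\delta\}$. By (3) and a union bound, this set has volume $(1-o(1))V_k$. With independent uniform signs, let $Q_0$ be the law of

$$\theta_{ij}=\omega_i\omega_j\{\rho+(1-\rho)C_{ij}\}.$$

This matrix is positive-definite. Conditioning on $\rho$ and the signs gives

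$$h(Q_0)\ge\log V_k-o(1)+n\,\mathbb E\log(1-\rho)\ge\log V_k-o(1)+n\Lambda(g)/w.$$

Given $C_{12}=u$, the variable $\rho+(1-\rho)u$ is within $\delta$ of $\rho$. Its density at $x$ is thus at most $2g(x)\mathbb I(x>u)/\{w(1-\delta)\}$. By symmetry, $\mathbb P(C_{12}<x)+\mathbb P(C_{12}<-x)=1$. Averaging over $u$ and the signs therefore gives $g_0\le g/\{w(1-\delta)\}$.

Apply Lemma 1(ii) with $\varepsilon=3K\delta$, and use $|\Lambda(g)|=O(\log k)$. ∎

**Lemma 3.** *Let $(\xi_{ij})_{i\ne j}$ and $(M_{ij})$ be infinite symmetric arrays whose joint law is invariant under finite permutations of the indices. Suppose that the $\xi_{ij}$, $i<j$, are i.i.d. and that $M$ is positive semi-definite. Then $\xi$ and $M$ are independent.*

*Proof.* Fix $m$, $T>0$, integers $r_{ij}\ge0$ and bounded measurable functions $f_{ij}$. Put

$$\Psi=\prod_{i\le m}\mathbb I(M_{ii}\le T)\prod_{i\le j\le m}M_{ij}^{r_{ij}}.$$

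We claim that $\mathbb E[\Psi\prod_{i<j\le m}f_{ij}(\xi_{ij})]=0$ whenever one factor, say $f_{12}(\xi_{12})$, has mean zero.

By invariance, we may average this expectation over all tuples of distinct indices $i_1,\dots,i_m\le p$. Only indices in $J=\{i\le p:M_{ii}\le T\}$ contribute. Let $A=(f_{12}(\xi_{ij}))_{i,j\le p}$, with zero diagonal. For fixed $i_3,\dots,i_m$, the sum over $i_1,i_2$ has the form $x^\top(A_J\circ M_J^{\circ r_{12}})y$. Here $\circ$ is the entrywise product, and the entries of $x$ and $y$ are bounded uniformly in $p$.

Schur's inequality states that $\|A\circ P\|\le\|A\|\max_iP_{ii}$ for $P\succeq0$, so this sum is $O(p\|A\|)$. Also $\mathbb E\|A\|^4\le\mathbb E\operatorname{tr}A^4=O(p^3)$. The averaged expectation is therefore $O(p^{-1/4})$, and letting $p\to\infty$ proves the claim.

Splitting each $f_{ij}$ into its mean and a centred part now shows that the expectation always factorises. Polynomials are dense on the compact set $\{M\succeq0:\max_{i\le m}M_{ii}\le T\}$, so letting $T\to\infty$ gives independence. ∎

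### B.2 Proof of Theorem 2 for $s\ge1$

Here $\sigma\ge k^{-1/2}$ for large $k$. Let $g$ be the density of $\nu$, and put

$$a=1/s,\qquad b=\sqrt{1-a^2}\;\mathbb E|\zeta|,\qquad D=\log V_k-H_k(\nu)=KL(p_\nu^+\|\mathrm{LKJ}_{k+1}).$$

**Step 1: $D\le(b+o(1))n\sigma$.** Along any subsequence with $\sigma>k^{-1/7}$ we have $a=0$. The bound then follows from Lemma 2, since $K=O(1/\sigma)$ and $-\Lambda(g)=(\mathbb E|\zeta|+o(1))\sigma$.

Suppose instead that $\sigma\le k^{-1/7}$. Put $\delta=\sigma^{2/3}$ and $\tau^2=(1-\delta)^2/k<\sigma^2$. Let $\rho$ be distributed as $\sqrt{\sigma^2-\tau^2}\,|\zeta|$ conditioned to be at most $\delta$. The conditioning event has probability $1-o(1/k)$.

Given $\rho$, put $N=3+(1-\rho)^2/\tau^2$, so that $k+3\le N\le k+O(k\delta)$. Draw $C\sim\mathrm{LKJ}_N$ and an independent vector $\omega$ of uniform signs. Let $Q_0$ be the law of $\rho\,\omega\omega^\top+(1-\rho)C$.

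By (3), the conditional density of $(1-\rho)C_{12}$ is at most $(1+1/k)\phi_{\tau^2}$. On $(-1,1)$ we have $\phi_{\sigma^2-\tau^2}*\phi_{\tau^2}=\phi_{\sigma^2}\le g$. Hence $(1-2/k)g_0\le g$ for large $k$. Lemma 1(ii) and (4) give

$$D\le-n\,\mathbb E\log(1-\rho)+O(k^2\delta^2\log k)+O(k\log k).$$

Both error terms are $o(n\sigma)$. The main term is at most $n\sqrt{\sigma^2-\tau^2}\,\mathbb E|\zeta|/(1-\delta)=(b+o(1))n\sigma$.

**Step 2: a decomposition of $\Theta$.** Now let $N=k+1$, and let $B$ be a $k\times N$ standard Gaussian matrix with rows $B_i$. The Gram matrix of its normalised rows is uniform on $\mathcal E_k$ and independent of the row norms. Let $G$ be the lift of $p^+_\nu$ and put $Y=G-B$. Then

$$\theta_{ij}=\frac{\langle G_i,G_j\rangle}{|G_i||G_j|},\qquad|G_i|^2\sim\chi^2_N,\qquad\mathbb E\|Y\|_F^2\le2D.$$

By applying a common uniform permutation to the rows, we may assume that the pairs $(B_i,G_i)$ are exchangeable.

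The event $\|B\|^2\le9k$ is permutation invariant and has probability tending to one. Since $\sum_{i,j}\langle B_i,Y_j\rangle^2\le\|B\|^2\|Y\|_F^2$,

$$\mathbb E\big[\langle B_1,Y_2\rangle^2;\ \|B\|^2\le9k\big]\le\frac{18D}{k-1}=O(k\sigma)=o(k^2\sigma^2).$$

Put $\xi^{(k)}_{ij}=\langle B_i,B_j\rangle/\sqrt N$ and $M^{(k)}=YY^\top/(N\sigma)$. By Step 1, $\mathbb EM_{11}^{(k)}\le b+o(1)$, so the entries of $M^{(k)}$ are tight. Expanding $\langle G_i,G_j\rangle$ gives, for $i\ne j$,

$$\theta_{ij}/\sigma=a\,\xi^{(k)}_{ij}+M^{(k)}_{ij}+o_P(1).\tag{6}$$

**Step 3: the limit.** Take any subsequence along which all finite subarrays of $(\xi^{(k)},M^{(k)})$ converge in law, and call the limit $(\xi,M)$. By the central limit theorem, the $\xi_{ij}$ are independent standard Gaussians. By Fatou's lemma $\mathbb EM_{11}\le b$, and by Lemma 3 $M$ is independent of $\xi$.

The marginal constraint and (6) give $a\xi_{12}+M_{12}\sim N(0,1)$. Dividing characteristic functions gives $M_{12}\sim N(0,1-a^2)$. Therefore

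$$b=\mathbb E|M_{12}|\le\mathbb E\sqrt{M_{11}M_{22}}\le\tfrac12\mathbb E(M_{11}+M_{22})\le b.$$

Equality holds throughout, so $M_{ii}=M_{jj}=|M_{ij}|$ almost surely for all $i,j$. As $M\succeq0$, it follows that $M_{ij}=\rho\,\omega_i\omega_j$ for some signs, where $\rho=|M_{12}|$ has the law of $\sqrt{1-a^2}\,|\zeta|$.

The law of $a\xi+M$ is invariant under sign changes of the variables, because $p^+_\nu$ is. Applying an independent uniform sign change makes the $\omega_i$ uniform and independent of everything else. Every subsequential limit is thus the stated one. When $s=1$ we have $\rho=0$, which is the boundary case of part (i). ∎

### B.3 Proof of Theorem 2 for $s<1$

We compare $p_\nu^+$ with a rotation-invariant law. Let $\mathcal T=\{W\succ0:\operatorname{tr}W=k\}$, with the entries above the diagonal and the first $k-1$ diagonal entries as coordinates. Entropies on $\mathcal T$ are differential entropies in these coordinates.

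Put $S(W)=\|W-I\|_F^2$, and let $P_\beta$ have density $\exp\{-F_\beta-\beta kS(W)/2\}$ on $\mathcal T$, where $F_\beta$ is the log-normalising constant. This law is invariant under orthogonal conjugation. It satisfies (T) and (C) for the Frobenius norm, with $\lambda=\beta k$.

**Step 1: choice of $\beta$.** The function $v(\beta)=\mathbb E_\beta S/k$ is continuous and decreasing. Applying (C) to orthonormal coordinates and using $\mathbb E_\beta W=I$ gives $v(\beta)\le1/\beta$. We claim that some fixed $\beta_0>0$ satisfies $v(\beta_0)>s^2$ for all large $k$.

Otherwise there is a subsequence along which $\beta\to0$ and $v(\beta)\le s^2$. With $B$ as in B.2, $P_0$ is the law of $\Phi(B)=kBB^\top/\|B\|_F^2$, which is independent of $\|B\|_F$. Hence

$$\mathbb E_0\operatorname{tr}W^2=k^2\,\frac{\mathbb E\operatorname{tr}(BB^\top)^2}{\mathbb E\|B\|_F^4}=\frac{k^2(2k+2)}{k(k+1)+2}\le2k,$$

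so $\mathbb E_0S\le k$. By Jensen's inequality, $KL(P_\beta\|P_0)\le-\log\mathbb E_0e^{-\beta kS/2}\le\beta k^2/2$.

The lift $G$ of $P_\beta$ therefore satisfies $\mathbb E\|G-B\|_F^2=o(k^2)$, and $\|G\|_F^2/k^2\to1$ in probability. By the Hoffman–Wielandt inequality for singular values, the spectral distribution of $\Phi(G)$ has the same limit in probability as that of $BB^\top/k$. This is the Marchenko–Pastur law with mean and variance one. Fatou's lemma gives $\liminf v(\beta)\ge1$, a contradiction.

We may thus choose $\beta\in[\beta_0,s^{-2}]$, depending on $k$, with $v(\beta)=s^2$. Let $W\sim P_\beta$. Its entropy is $\bar h=F_\beta+\beta k^2s^2/2$.

**Step 2: the entries of $W$.** Let $r_i^2=\sum_{j\ne i}W_{ij}^2$. Then $\mathbb Er_i^2+\operatorname{Var}W_{ii}=s^2$, so (C) gives $\mathbb Er_i=s+O(1/k)$. Put $\varepsilon=k^{-1/3}$. By (C), the event

$$A=\{|W_{ii}-1|\le\varepsilon\text{ and }|r_i/s-1|\le\varepsilon\text{ for all }i\}$$

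has probability $1-o(\varepsilon)$.

Let $C$ be the block of $W$ with rows $1,\dots,m-1$ and columns $m,\dots,k$. For each fixed unit vector $x$, rotation invariance shows that $|C^\top x|$ has the law of the norm of the first row of $C$. That norm tends to $s$ in probability, so $CC^\top\to s^2I$ in probability.

Now condition on $CC^\top$ and on the leading $(m-1)\times(m-1)$ block of $W$. By invariance under rotations of the remaining coordinates, the first column of $C$ is distributed as $(CC^\top)^{1/2}u$, where $u$ consists of $m-1$ coordinates of a uniform unit vector in $\mathbb R^{k-m+1}$. Since $\sqrt k\,u\Rightarrow N(0,I)$, induction on $m$ gives

$$(W_{ij}/\sigma)_{i<j\le m}\Rightarrow(\xi_{ij})_{i<j\le m}.\tag{7}$$

**Step 3: $H_k(\nu)\ge\bar h-o(k^2)$.** Let $Q_0$ be the law of $((1-2\varepsilon)W_{ij})_{i<j}$ given $A$. It is supported on $\mathcal E_k$, because $(1-2\varepsilon)W_{ii}\le1$ on $A$.

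On $A$ we have $S\ge ks^2(1-\varepsilon)^2$, so the law of $W$ given $A$ has entropy at least $\bar h-o(k^2)$. Each diagonal entry then lies in an interval of length less than one, and so has negative entropy. By subadditivity and scaling, $h(Q_0)\ge\bar h-o(k^2)$.

Rotation invariance also gives $W_{12}=r_1u$, where $u\sim\gamma_{k-1}$ is independent of $r_1$. If $|r_1/s-1|\le\varepsilon$, then $t=(1-2\varepsilon)r_1$ lies in $[(1-3\varepsilon)s,(1-\varepsilon)s]$. For such $t$ and large $k$, we have $t^2/(k-4)\le\sigma^2$, and (3) bounds the density of $tu$ by $\phi_{\sigma^2}/(1-3\varepsilon)$. Dividing by $\mathbb P(A)$ gives $(1-4\varepsilon)g_0\le g$. Lemma 1(ii) completes the step.

**Step 4: comparison.** Let $\Theta\sim p_\nu^+$. Let $E$ be an independent diagonal matrix of trace zero whose first $k-1$ entries are independent and uniform on $[0,\varepsilon/k]$. Then $W'=(1-\varepsilon)\Theta+\varepsilon I+E$ lies in $\mathcal T$, and for large $k$

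$$h(W')=H_k(\nu)+n\log(1-\varepsilon)+(k-1)\log(\varepsilon/k)\ge\bar h-o(k^2),$$

$$\mathbb ES(W')\le(k-1)s^2+2\varepsilon^2\le ks^2.$$

The divergence of the law of $W'$ from $P_\beta$ is $-h(W')+F_\beta+\beta k\,\mathbb ES(W')/2$, which is therefore $o(k^2)$. By (T), there is a coupling with $\mathbb E\|W'-W\|_F^2=o(k)$.

The off-diagonal parts of both matrices have permutation-invariant laws. After a common uniform relabelling, the coupling thus satisfies $\mathbb E\{(1-\varepsilon)\theta_{ij}-W_{ij}\}^2=o(1/k)$ for every $i\ne j$. Together with (7), this proves part (i). ∎

### B.4 Proof of Theorem 3

We use Theorem 4, which is proved independently below. With $\eta=1$ we have $q=1$, so one block contains all but $o_P(k)$ vertices. Choose $m$ distinct vertices uniformly at random. By Theorem 4(i), the corresponding entries of $\Theta$ are within $o_P(1)$ of the closed set of arrays $(\rho\,\omega_i\omega_j)$ with $\rho\in[0,1]$.

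By exchangeability the same holds for the first $m$ vertices, so every limit law is supported on this set. The marginal constraint gives $\rho$ the law of $|X|$. Sign invariance allows the $\omega_i$ to be taken uniform and independent, as in B.2. ∎

## C Section 3 proofs

### C.1 Proof of Proposition 1

**Part (i).** Let $u$ and $v$ be adjacent in $z$. Let $A_u$ and $A_v$ be their neighbourhoods among the other $k-2$ vertices, and let $\Omega$ be the submatrix on those vertices. For a set $A$ of such vertices put

$$F_A(\Omega)=\int_{\mathbb R^A}(1-b^\top\Omega^{-1}b)_+^{1/2}\,db,$$

where $b$ is extended by zero and $F_\emptyset=1$.

Fix $\Omega\succ0$ and the columns $b_u,b_v$ that join $u,v$ to the other vertices. The Schur complement of $\Omega$ is a $2\times2$ matrix with diagonal entries $t_u=1-b_u^\top\Omega^{-1}b_u$ and $t_v=1-b_v^\top\Omega^{-1}b_v$. It is positive-definite exactly when $t_u,t_v>0$ and $\theta_{uv}$ lies in a certain interval of length $2\sqrt{t_ut_v}$. Hence

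$$V(z)=2\int F_{A_u}(\Omega)F_{A_v}(\Omega)\,d\Omega,$$

where the integral is over positive-definite $\Omega$ with the pattern induced by $z$.

Let $z_u$ be the graph obtained by replacing $A_v$ with $A_u$, and define $z_v$ in the opposite way. The Cauchy–Schwarz inequality gives $V(z)^2\le V(z_u)V(z_v)$, while $|z_u|+|z_v|=2|z|$. So if $z$ maximises $\log V+\mu|\cdot|$, then so do $z_u$ and $z_v$.

Call two vertices *twins* if they have the same closed neighbourhood, and choose a maximiser with as many twin pairs as possible. Suppose that an edge joins non-twins $u$ and $v$, whose twin classes have sizes $n_u\ge n_v$. In $z_u$, every twin pair not containing $v$ survives. The vertex $v$ loses at most $n_v-1$ twins and gains $n_u$. This contradicts the choice of $z$. Every edge therefore joins twins, so $z$ is a disjoint union of cliques.

**Part (ii).** Let $\mathcal I(z)=\int e^{-\operatorname{tr}W}dW$, over positive-definite matrices with graph $z$ and free diagonal. Rescaling to unit diagonal gives

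$$\mathcal I(z)=V(z)\prod_i\Gamma(1+d_i/2).$$

Write $W=T^\top T$, with $T$ upper triangular and $t_{ii}>0$. The $t_{ii}$ and the $t_{ij}$ on edges are free coordinates, and they determine the other entries row by row. For $i\le j$, $W_{ij}$ equals $t_{ii}t_{ij}$ plus a function of earlier rows. The Jacobian is thus $\prod_i2t_{ii}^{e_i+1}$, where $e_i$ counts the neighbours $j>i$ of $i$. Dropping the non-free terms from $\operatorname{tr}W=\sum t_{ij}^2$ gives

$$\mathcal I(z)\le\prod_i\Gamma(1/2)^{e_i}\,\Gamma(1+e_i/2),$$

with equality for a complete graph.

Take logarithms and average over all labellings of the vertices. Each $e_i$ is then uniform on $\{0,\dots,d_i\}$, so $\log V(z)\le\sum_i\psi(d_i)$, where

$$\psi(d)=\frac1{d+1}\sum_{j=0}^d\log\{\Gamma(1/2)^j\,\Gamma(1+j/2)\}-\log\Gamma(1+d/2).$$

The complete graph shows that $\psi(d)=(\log V_{d+1})/(d+1)$. Since $V$ is multiplicative over components, equality holds for disjoint unions of cliques. ∎

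### C.2 Two consequences and two lemmas

Call a random graph *admissible* if it is exchangeable with edge probability $\eta$.

By Proposition 1(i), the upper concave envelope of the points $(|z|,\log V(z))$ is unchanged if we keep only disjoint unions of cliques. Mixing such graphs and relabelling at random gives the first consequence.

**(V1)** For every admissible $Z$ there is an admissible union of cliques $Y$ with $\mathbb E\log V(Y)\ge\mathbb E\log V(Z)$.

Stirling's formula gives $\psi(d)=\varphi(d)+O(\log(d+2))$, where $\varphi(d)=\kappa d-\frac d4\log d$ for an absolute constant $\kappa$. This gives the second consequence.

**(V2)** Let $Z$ be admissible, $\bar d=(k-1)\eta$ and $X=d_1/\bar d$. Then

$$\mathbb E\log V(Z)\le k\varphi(\bar d)-\tfrac12n\eta\,\mathbb E[X\log X]+O(k\log k),$$

with equality, up to the error term, for unions of cliques.

**Lemma 4.** *Fix a graph $z$, diagonal entries $t_i>0$, and arbitrary values $y_{ij}$ on the non-edges of $z$. The set of values on the edges that make the matrix positive-definite has volume at most $V(z)\prod_{ij\in z}\sqrt{t_it_j}$.*

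*Proof.* Rescale so that all $t_i=1$. The volume of a section of a convex set is a log-concave function of $y$ (Prékopa, 1973). Here it is also invariant under $y_{ij}\mapsto\omega_i\omega_jy_{ij}$. The average of these arrays over all signs is zero, so the volume is largest at $y=0$. ∎

Hansen (2026, Proposition 6) gives a related extremal property of the identity matrix.

**Lemma 5.** *Let $\mu\in\mathbb R$ and $F(x)=x^2(\mu-\log x)$, with $F(0)=0$. Give the set $\{x_1\ge x_2\ge\dots\ge0:\sum_bx_b\le1\}$ the product topology, in which it is compact. Then $\sum_bF(x_b)$ is continuous, and each of its maximisers consists of $j$ terms equal to $1/j$ followed by zeros, for some $j\ge1$.*

*Proof.* Continuity follows from $x_b\le1/b$ and $|F(x)|=O(x^{3/2})$.

Suppose that a maximiser has positive terms $x\ne y$. Transferring mass between them shows that $F'(x)=F'(y)$ and $F''(x)+F''(y)\le0$. But $F''(x)=2\mu-3-2\log x$ is strictly convex, so

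$$0=\frac1{x-y}\int_y^xF''<\frac{F''(x)+F''(y)}2,$$

a contradiction. The positive terms are therefore equal. They sum to one, since otherwise we could add a small term, and $F$ is positive near zero. ∎

### C.3 Proof of Theorem 4

Write $\Lambda=\Lambda(g)$ and $K=\sup g$. Under either hypothesis on $\eta$, we have $k\eta/(\log k)^4\to\infty$.

**Step 1: a lower bound on the entropy.** By Lemmas 1(i) and 2, for each $\alpha>0$ there is a constant $C_\alpha$ such that

$$H_b(g)\ge\log V_b+\binom b2(\Lambda-\alpha)-C_\alpha\qquad\text{for all }b\ge1,$$

where $H_1=0$ and $V_1=1$. Let $Y$ be an admissible union of cliques. Fill its cliques independently, using a nearly optimal member of $\mathcal M_b(g)$ for each clique of size $b$. The resulting law is in $\mathcal M_k(\nu)$. There are at most $k=o(n\eta)$ cliques, so uniformly in $Y$,

$$H_k(\nu)\ge\mathbb E\log V(Y)+n\eta\Lambda-o(n\eta).\tag{8}$$

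**Step 2: a low-rank approximation.** We condition on a few variables to make the remaining covariances small, in the manner of Raghavendra and Tan (2012). Put $T=\sqrt{k\eta}\,\log k$, so that

$$T/(\log k)^3\to\infty,\qquad T\log k=o(k\eta).$$

Write $\Theta$ as the Gram matrix of unit vectors $v_1,\dots,v_k$. Let $u_i^{(l)}$ be the projection of $v_i$ on the span of $v_1,\dots,v_l$, and put $S^{(l)}_{ij}=\theta_{ij}-\langle u_i^{(l)},u_j^{(l)}\rangle$. Then

$$S^{(l)}_{kk}-S^{(l+1)}_{kk}=\frac{(S^{(l)}_{l+1,k})^2}{S^{(l)}_{l+1,l+1}}\ge(S^{(l)}_{l+1,k})^2.$$

Summed over $0\le l<\lceil T/\eta\rceil$, the left-hand sides total at most one. By exchangeability, some deterministic $l\le T/\eta=o(k)$ therefore satisfies

$$\mathbb E(S^{(l)}_{ij})^2\le\eta/T\qquad\text{for all }l<i<j.\tag{9}$$

Fix this $l$, drop the superscript, and put $L_{ij}=\langle u_i,u_j\rangle$. Let $\mathcal F$ denote the first $l$ rows of $\Theta$, which determine $L$. Let $\Theta'$ and $Z'$ be the matrix and the graph on the remaining vertices. The expected number of edges outside $Z'$ is at most

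$$lk\eta\le kT=o(n\eta/\log k).\tag{10}$$

Finally, let $\Delta_{ij}=\min_\pm|u_i\pm u_j|$. This is a pseudometric bounded by $2$.

**Step 3: an upper bound on the entropy.** By Theorem 1 and the chain rule,

$$H_k(\nu)=h(\mathcal F)+H(Z'\mid\mathcal F)+h(\Theta'\mid Z',\mathcal F),$$

where the middle term is a Shannon entropy. Since $h(\nu)\le\eta\log(2e/\eta)$, subadditivity and (10) bound the first term above by $o(n\eta)$.

For the second term, predict $Z_{ij}$ by $\mathbb I(|L_{ij}|>t)$ with $t=T^{-1/3}$. An error requires $|S_{ij}|>t$ or $0<|\theta_{ij}|\le2t$. By (9), its probability is at most $(1+4K)\eta T^{-1/3}$. A Bernoulli$(p)$ variable has entropy at most $p\log(e/p)$, so

$$H(Z'\mid\mathcal F)=O(n\eta T^{-1/3}\log k)=o(n\eta).$$

For the third term, condition on $\mathcal F$ and $Z'$. The Schur complement $S=\Theta'-L$ is positive-definite. Its diagonal entries $t_i=1-|u_i|^2$ and its entries on the non-edges are fixed by the conditioning. By Lemma 4,

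$$h(\Theta'\mid Z',\mathcal F)\le\mathbb E\log V(Z')+\mathbb E\sum_{ij\in Z'}\log\sqrt{t_it_j}.$$

Moreover,

$$\log\sqrt{t_it_j}\le\log\frac{t_i+t_j}2=\log\Big(1-|L_{ij}|-\frac{\Delta_{ij}^2}2\Big)\le\log(1-|L_{ij}|)-\frac{\Delta_{ij}^2}2.$$

By (9) and Cauchy–Schwarz, $\mathbb E[Z_{ij}|S_{ij}|]\le\eta/\sqrt T$. Bound $\log(1-|x|)$ above by the Lipschitz function $\log\max(1-|x|,\alpha)$, and replace $L_{ij}$ by $\theta_{ij}=L_{ij}+S_{ij}$. Letting $k\to\infty$ and then $\alpha\to0$ gives

$$\mathbb E[Z_{ij}\log(1-|L_{ij}|)]\le\eta(\Lambda+o(1)).$$

It remains to replace $Z'$ by $Z$. Take a correlation matrix with graph $Z'$ and multiply its off-diagonal entries by $1-1/k$. Give the other edges of $Z$ arbitrary values in $(-k^{-2},k^{-2})$. The result is positive-definite, so

$$V(Z)\ge V(Z')(1-1/k)^{|Z'|}(2/k^2)^{|Z|-|Z'|}.$$

By (10), $\mathbb E\log V(Z')\le\mathbb E\log V(Z)+o(n\eta)$. Altogether,

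$$H_k(\nu)\le\mathbb E\log V(Z)+n\eta\Lambda-\tfrac12\mathbb E\sum_{ij\in Z'}\Delta_{ij}^2+o(n\eta).\tag{11}$$

Comparing (8) and (11), with $Y$ given by (V1), shows that $\mathbb E\sum_{ij\in Z'}\Delta_{ij}^2=o(n\eta)$. By Cauchy–Schwarz,

$$\mathbb E\sum_{ij\in Z'}\Delta_{ij}=o(n\eta).\tag{12}$$

The same comparison shows that every admissible union of cliques $Y$ satisfies

$$\mathbb E\log V(Z)\ge\mathbb E\log V(Y)-o(n\eta).\tag{13}$$

**Step 4: proof of part (i).** We use the rounding theorem of Charikar, Guruswami and Wirth (2005) for correlation clustering on complete graphs. It states that, for any graph $z$ and any pseudometric $\delta$ on its vertices with values in $[0,1]$, some disjoint union of cliques differs from $z$ in at most

$$4\Big\{\sum_{ij\in z}\delta_{ij}+\sum_{ij\notin z}(1-\delta_{ij})\Big\}\tag{14}$$

pairs.

Take $z=Z'$ and $0<t\le1/2$. For $i\ne j$, put $\delta_{ij}=\min(1,\Delta_{ij}/t)$ if $|u_i|,|u_j|\ge2t$, and $\delta_{ij}=1$ otherwise. This is a pseudometric. Consider a pair with $|S_{ij}|<2t^2$.

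- If it is a non-edge, then $|L_{ij}|<2t^2$. This forces $\delta_{ij}=1$, since $\delta_{ij}<1$ would give $|L_{ij}|\ge|u_i|(|u_i|-t)\ge2t^2$.
- If it is an edge with $|\theta_{ij}|>3t$, then $|L_{ij}|>2t$. So $|u_i|,|u_j|>2t$ and $\delta_{ij}\le\Delta_{ij}/t$.

By (9), the expression in braces in (14) therefore has expectation at most

$$\frac{n\eta}{4Tt^4}+6Ktn\eta+\frac1t\,\mathbb E\sum_{ij\in Z'}\Delta_{ij}.$$

By (12), this is $o(n\eta)$ if $t\to0$ slowly enough. Let $Z^*$ be a closest union of cliques to $Z'$, with the first $l$ vertices added as singletons. Using (10),

$$\mathbb E\sum_{i<j}|Z_{ij}-Z^*_{ij}|=o(n\eta).\tag{15}$$

In each block $C$ with at least two vertices, choose $r\in C$ to minimise $\sum_{i\in C}\Delta_{ir}$. Put $\rho_C=|u_r|^2<1$, and choose signs with $|\omega_iu_i-u_r|=\Delta_{ir}$. This defines $\Theta^*$. For distinct $i,j\in C$ we have $|L_{ij}-\theta^*_{ij}|\le\Delta_{ir}+\Delta_{jr}$. By the choice of $r$, these errors sum to at most $2\sum_{i<j\in C}\Delta_{ij}$. Hence

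$$\sum_{i<j}|\theta_{ij}-\theta^*_{ij}|\le\sum_{ij\in Z^*}\big(|S_{ij}|+2\Delta_{ij}\big)+\sum_{i<j}|Z_{ij}-Z^*_{ij}|.$$

Since $|S_{ij}|\le1$ and $\Delta_{ij}\le2$, (15) lets us replace the sum over $Z^*$ by a sum over $Z'$ at expected cost $o(n\eta)$. By (9), (12) and (15), the right-hand side then has expectation $o(n\eta)$. This proves (i).

**Step 5: proof of parts (ii) and (iii).** Draw $q$, give the vertices independent uniform labels in $\{1,\dots,q\}$, and let $Y$ join vertices with equal labels. This is an admissible union of cliques. Given $q$, its degrees are binomial. Its normalised degree $d_1/\bar d$ thus differs from $1/(q\eta)\le2$ by $o(1)$ in $L^2$. By (13) and (V2), the normalised degree $X$ of $Z$ satisfies

$$\mathbb E[X\log X]\le\mathbb E\Big[\frac1{q\eta}\log\frac1{q\eta}\Big]+o(1).\tag{16}$$

If $\eta\to0$, the right-hand side tends to zero. Since $\mathbb EX=1$, Pinsker's inequality gives $\mathbb E|X-1|\to0$. By (15), the degrees of a uniformly chosen vertex in $Z$ and $Z^*$ differ by $o(k\eta)$ in mean. This proves (ii).

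Now let $\eta$ be fixed, and let $x_1\ge x_2\ge\cdots$ be the block sizes divided by $k$. Choose $\mu$ so that $(\mu+\log j)/j$ takes the same value $F^*$ at $j=q_0$ and $j=q_0+1$. Since $y(\mu-\log y)$ is strictly concave, these two are its only maximisers among the positive integers. By Lemma 5, $\sum_bF(x_b)$ has maximum $F^*$, attained only at the partitions into $q_0$ or $q_0+1$ equal parts.

Put $y=d_1/(k-1)=\eta X$. A uniformly chosen vertex lies in block $b$ with probability $x_b$. So (15), the uniform continuity of $y\log y$ on $[0,1]$, and (16) give

$$\mathbb E\sum_bF(x_b)=\mathbb E[y(\mu-\log y)]+o(1)\ge\mathbb E\Big[\frac{\mu+\log q}{q}\Big]-o(1)=F^*-o(1).$$

By compactness and continuity, every subsequential limit law of $(x_b)$ is supported on the two maximisers. The function $\sum_bx_b^2$ is also continuous, and its expectation tends to $\eta$ by (15). This determines the two weights to be those of $q$, and proves (iii). ∎
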